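# TS-UCB With Many Samples: Half the Regret of Thompson Sampling on Almost Every Run, and Far More on Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** TS-UCB averages the optimal values of $m$ posterior samples and plays the arm that is fewest confidence radii below this target. Its published guarantees are the same for every $m$. We determine what $m$ does in the Gaussian $K$-armed bandit. On a single run of length $T$, the ratio of its regret to that of Thompson sampling follows an explicit curve. The ratio rises from $1$ to $3/2$ as $m$ grows, and then collapses to $1/2$, which it reaches at $m=\Delta_{\max}\sqrt{T/\log T}$. No policy with $\tilde O(\sqrt T)$ Bayes regret does better than $1/2$. On average the picture is reversed. Under a fixed, correctly specified prior, the Bayes regret is $\min\{m,\sqrt T\}$ up to logarithmic factors. It is $O(\log^2T)$ with one sample, and $\Theta(\sqrt{T\log T})$ when the target is computed exactly.

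## 1. Introduction

Thompson sampling (TS) draws a parameter from the posterior and plays its best arm (Thompson, 1933). Baek and Farias (2020) proposed TS-UCB, which keeps only the best *value* of each draw. It averages $m$ such values to form a target, and scores each arm by its distance to the target divided by its confidence radius.

The integer $m$ looks like an ordinary Monte Carlo parameter, since a larger $m$ gives a better estimate of the posterior expected optimal value. In their experiments $m=100$ does slightly better than $m=1$, and both beat TS. Their analysis gives an $\tilde O(\sqrt T)$ Bayes regret bound in which $m$ does not appear. That bound cannot compare the algorithm with TS, or with itself at another $m$.

**This Paper:** We ask how the regret on a *fixed* problem depends on $m$. The sampling error in the target turns out to drive the algorithm's exploration, and averaging changes that error in a non-monotone way.

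**Our Contributions:** For the Gaussian $K$-armed bandit we prove the following.

*On a single run, the regret of TS-UCB is $\kappa(m,T)+o(1)$ times that of TS, for an explicit $\kappa\in[1/2,3/2]$, uniformly in $m$.*

*The Bayes regret of TS-UCB grows linearly in $m$, up to logarithmic factors, until it saturates at order $\sqrt{T\log T}$.*

*No policy with Bayes regret $T^{1/2+o(1)}$ achieves a ratio below $1/2$.*

These are Theorems 1, 2 and 3. With the exact target, TS-UCB therefore halves the regret of TS almost surely, while its Bayes regret is polynomial and that of TS is polylogarithmic.

### 1.1 Related Literature

The two extreme values of $m$ are known in Bayesian optimization. The case $m=\infty$ is the EST rule of Wang, Zhou and Jegelka (2016), who also observed that it is a UCB rule with an adaptive width. The case $m=1$ is one-sample max-value entropy search (Wang and Jegelka, 2017), analyzed as PIMS by Takeno et al. (2024). Zheng (2026) studies another way to draw a UCB width from the posterior. The cumulative regret bounds in these papers are of order at least $\sqrt T$. We know of no logarithmic bound for TS-UCB on the $K$-armed bandit, and of no published lower bound that depends on $m$.

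Our benchmark is the strong law for TS due to Fan and Glynn (2022), whose constant is that of Lai and Robbins (1985). The closest precedent for the value $1/2$ is the analysis of expected improvement by Ryzhov (2016). There too, a term of order $t^{-1/2}$ from the best arm is balanced against Gaussian tails from the other arms. That balance accounts for the endpoint $m=\infty$ of Theorem 1. The rest of the curve comes from large deviations of the Monte Carlo average.

For a fixed smooth prior, the optimal Bayes regret has order $\log^2T$ (Lai, 1987; Atsidakou et al., 2023). TS with an understated noise variance is known to have polynomial expected regret (Fan and Glynn, 2021; Guo et al., 2026). In Theorem 2 the model is correct, and the loss comes from computing the target more accurately. Theorem 3 is a Bayesian, almost sure counterpart of the lower bound of Salomon, Audibert and El Alaoui (2013) for weakly consistent policies.

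Section 2 gives the model, and Section 3 the algorithm and the results. Section 4 outlines the analysis, which is carried out in Appendix A.

## 2. Model

There are $K\ge2$ arms with mean vector $\theta\sim N(0,I_K)$. Playing arm $a$ returns $\theta_a$ plus independent $N(0,1)$ noise. This is the linear bandit of Baek and Farias with the standard basis as action set and the Gaussian prior of their synthetic experiments.

Let $A_t$ be the arm played in round $t$, let $H_t$ be the history before that round, and let $N_t(a)$ be the number of plays of $a$ in $H_t$. The posterior has independent coordinates $N(\hat\mu_t(a),\sigma_t(a)^2)$, where
$$\hat\mu_t(a)=\frac{\text{sum of the rewards of }a}{1+N_t(a)},\qquad \sigma_t(a)=\frac1{\sqrt{1+N_t(a)}}\in[t^{-1/2},1].$$

Write $\star$ for the best arm, $\Delta_a=\theta_\star-\theta_a$, and $\Delta_{\max}=\max_a\Delta_a$. The regret of a run is $R_T=\sum_{t\le T}\Delta_{A_t}$. Its expectation over $\theta$, the rewards and the algorithm is $\mathrm{BayesRegret}(T)$. We write $\mathbb P_\theta$ for probability with $\theta$ held fixed.

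For TS in this model, Fan and Glynn (2022) prove that
$$\frac{\Delta_a^2N_T(a)}{2\log T}\to1\quad\mathbb P_\theta\text{-almost surely, for each }a\ne\star. \tag{1}$$

## 3. Algorithm

In round $t$, TS-UCB($m$) draws independent posterior samples $\tilde\theta_1,\dots,\tilde\theta_m$ and sets
$$\tilde f_t=\frac1m\sum_{i=1}^m\max_a\tilde\theta_i(a),\qquad \Psi_t(a)=\frac{\tilde f_t-\hat\mu_t(a)}{\sigma_t(a)},\qquad A_t\in\arg\min_a\Psi_t(a).$$
We also allow $m=\infty$, in which case every average over samples means the posterior expectation. With $\alpha_t=\Psi_t(A_t)$, the rule satisfies
$$\tilde f_t=\hat\mu_t(A_t)+\alpha_t\sigma_t(A_t)=\max_a\{\hat\mu_t(a)+\alpha_t\sigma_t(a)\}. \tag{2}$$

### 3.1 Regret on a Single Run

For $\lambda\ge0$ and an integer $j\ge1$, let $w_j(\lambda)$ be the positive root of
$$w+\lambda w^2/j=\sqrt{1+2/j},$$
and put $h(\lambda)=\frac12\sup_jw_j(\lambda)^2$.

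As $j\to\infty$, $w_j\to1$ uniformly on bounded sets. Hence $h$ is continuous and nonincreasing, with $h(0)=3/2$. Also $w_j(\lambda)>1$ if and only if $\lambda+\lambda^2/(2j)<1$. So $h(\lambda)=1/2$ exactly when $\lambda\ge1$, and we set $h(\infty)=1/2$.

| $\lambda$ | 0 | 0.1 | 0.25 | 0.5 | 0.75 | $\ge1$ |
|---|---|---|---|---|---|---|
| $h(\lambda)$ | 1.50 | 1.13 | 0.85 | 0.62 | 0.53 | 0.50 |

Define
$$\lambda_T=\frac{m}{\Delta_{\max}}\sqrt{\frac{\log T}{T}},\qquad \kappa(m,T)=\min\Big\{1+\frac{\log m}{\log T},\ h(\lambda_T)\Big\}.$$

**Theorem 1.** *Fix $\theta$ with a unique best arm. For every $\epsilon>0$, TS-UCB($m$) satisfies*
$$\lim_{s\to\infty}\ \sup_{1\le m\le\infty}\ \mathbb P_\theta\left(\sup_{T\ge s}\ \max_{a\ne\star}\left|\frac{\Delta_a^2N_T(a)}{2\log T}-\kappa(m,T)\right|>\epsilon\right)=0 .$$

By (1), $\kappa$ is the asymptotic ratio of the regret of TS-UCB to that of TS.

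- For each fixed finite $m$, the ratio tends to $1$ almost surely.
- For $m=\infty$, it tends to $1/2$ almost surely.
- For $m=\lceil T^\gamma\rceil$, it tends in probability to $1+\gamma$ if $\gamma<1/2$, and to $1/2$ if $\gamma\ge1/2$.

A single run with a large finite $m$ passes through every regime. The ratio stays near $1/2$ until about round $2m^2\log m/\Delta_{\max}^2$. It then climbs toward $3/2$ over constant multiples of that time, and finally decays slowly to $1$.

### 3.2 Bayes Regret

**Theorem 2.** *There are $c,C>0$, depending only on $K$, such that for all $T\ge2$ and $1\le m\le\infty$, TS-UCB($m$) satisfies*
$$c\min\big\{m\log(2m),\sqrt{T\log T}\big\}\ \le\ \mathrm{BayesRegret}(T)\ \le\ C\min\big\{m\log^2T,\sqrt{T\log T}\big\}.$$
*The Bayes regret of TS is at most $C\log^2T$.*

The upper bound $\sqrt{T\log T}$ is the Gaussian form of the guarantee of Baek and Farias. The theorem shows that it is attained under one fixed prior once $m\ge\sqrt{T/\log T}$, and that it improves to $\log^2T$ for bounded $m$. Below that threshold our two bounds differ by a factor of order at most $\log^2T/\log(2m)$, which we have not removed.

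### 3.3 The Factor of Two Is Optimal

**Theorem 3.** *Let a policy that does not depend on the horizon have $\mathrm{BayesRegret}(T)\le T^{\beta+o(1)}$, where $0\le\beta<1$. Then almost surely, with $\theta$ drawn from the prior,*
$$\liminf_{T\to\infty}\frac{\Delta_a^2N_T(a)}{2\log T}\ge1-\beta\qquad\text{for all }a\ne\star.$$

At $\beta=1/2$, TS-UCB($\infty$) attains this bound. It is thus asymptotically optimal on almost every run among policies with an $\tilde O(\sqrt T)$ guarantee.

All three theorems concern independent Gaussian arms. We make no claim about the contextual problems in the experiments of Baek and Farias.

## 4. Outline of Regret Analysis

This section is informal, apart from the two propositions. Let
$$\zeta_t(a)=\Delta_a/\sigma_t(a),\qquad \zeta_t=\min_{a\ne\star}\zeta_t(a),\qquad D_i=\max_a\tilde\theta_i(a)-\tilde\theta_i(\star).$$
Once the best arm is played most of the time, $\Psi_t(\star)\approx\sqrt t\cdot\frac1m\sum_iD_i$, while the smallest competing score is about $\zeta_t$. The algorithm therefore explores roughly when
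$$\sum_{i=1}^mD_i>m\zeta_t/\sqrt t. \tag{3}$$
Exploration raises $\zeta_t$ until this event has probability about $1/t$.

When $m$ is small, a single positive $D_i$ is enough for (3). Each of the $m$ samples is then a separate chance to explore. The balance $me^{-\zeta_t^2/2}\approx1/t$ gives $\zeta_t^2\approx2\log(mt)$.

When $m$ is large, the sum concentrates. The balance becomes $e^{-\zeta_t^2/2}\approx t^{-1/2}$, so $\zeta_t^2\approx\log t$.

In between, (3) is met by $j$ samples that contribute equally, each through an arm of gap $\Delta_{\max}$. Writing $\zeta_t=w\sqrt{\log t}$, this has probability about $t^{\,j/2-j(w+\lambda_tw^2/j)^2/2}$. Setting the exponent to $-1$ gives the equation for $w_j$.

The two halves of Theorem 1 are as follows. The word "eventually" is defined at the start of Appendix A.

**Proposition 1.** *For each $\epsilon>0$, eventually $\zeta_t^2\ge2(\kappa(m,t)-\epsilon)\log t$.*

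**Proposition 2.** *For each $\epsilon>0$, eventually $\zeta_t(a)^2\le2(\kappa(m,t)+\epsilon)\log t$ for all $a$.*

The same balance explains Theorem 2. When $m$ is large, the algorithm stops exploring once the posterior expected loss of the leading arm falls to order $\sqrt{\log t/t}$. That loss is rarely realized, but the Bayes regret pays it in every round. This continues until $t$ is of order $m^2\log m$, for a total of order $m\log m$.

## Appendix A. Regret Analysis

**Notation.** Let $Z$ be standard normal, $\bar\Phi(z)=\mathbb P(Z>z)$ and $\tau(z)=\mathbb E(Z-z)_+$. We use three standard facts:

- $\bar\Phi(z)$ and $\tau(z)$ are at most $e^{-z^2/2}$ for $z\ge0$.
- $\tau(z)\sim\bar\Phi(z)/z$ and $\log\bar\Phi(z)\sim-z^2/2$ as $z\to\infty$.
- $\bar\Phi(z+x)\le\bar\Phi(z)e^{-zx}$ for $z,x\ge0$.

The symbols $\mathbb E_t,\mathbb P_t$ refer to the posterior samples of round $t$, given $H_t$. Let $b_t$ maximize $\hat\mu_t$, and set
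$$G_t=\mathbb E_t\max_a\tilde\theta_1(a)-\hat\mu_t(b_t),\qquad v_t(a,a')=\sqrt{\sigma_t(a)^2+\sigma_t(a')^2},$$
$$L_t=3\sqrt{\log t},\qquad\eta_t=\log\log t,\qquad q_t=\mathbb P_t(A_t\ne\star).$$
We write $D$ for a copy of $D_1$ and $\bar D$ for the average of the $D_i$. Then
$$\tilde f_t=\hat\mu_t(\star)+\xi_t+\bar D,\qquad \xi_t\sim N(0,\sigma_t(\star)^2/m)\text{ under }\mathbb P_t. \tag{4}$$
Round $t$ is *rich* if $m>\sqrt t/\log t$, and *poor* otherwise.

**Uniformity in $m$.** Fix $\theta$ with a unique best arm. Events $E_t$ hold *eventually* if
$$\sup_m\mathbb P_\theta(E_t\text{ fails for some }t\ge s)\to0\quad\text{as }s\to\infty.$$
This property is preserved by finite intersections, and by deterministic deductions whose thresholds in $t$ do not depend on $m$. It holds whenever $\mathbb P_t(E_t^c)$ has a summable bound, free of $m$, on histories that occur eventually.

A quantity is $o(1)$ if, for each $\epsilon>0$, its absolute value is eventually at most $\epsilon$. Constants $c,C>0$ may depend on $\theta$, except in A.4, but never on $m$ or $t$.

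The following four lemmas are proved in A.7.

**Lemma 1.** *At every history and for every $m$:*

*(a) $\mathbb E_t(\alpha_t-L_t)_+\le Kt^{-4}$.*

*(b) $\mathbb P_t(\sigma_t(A_t)\ge\sigma_t(b_t))\ge1/2$.*

*(c) $G_t\le\mathbb E_t[\alpha_t\sigma_t(A_t)]$.*

*In addition:*

*(d) Every policy satisfies $\sum_{t\le T}\sigma_t(A_t)\le2\sqrt{KT}$ and $\mathrm{BayesRegret}(T)\ge T\,\mathbb EG_T$.*

**Lemma 2.** *Under any policy, eventually $|\hat\mu_t(a)-\theta_a|\le\eta_t\sigma_t(a)$ for all $a$. On this event, for all $a\ne a'$,*
$$\mathbb E_t(\tilde\theta_1(a)-\tilde\theta_1(a'))_+\ge v_t(a,a')\,\tau(\zeta_t(a)+2\eta_t).$$

**Lemma 3.** *Fix $\epsilon\in(0,1/2]$. Eventually:*

*(a) $(1-o(1))\log t\le\zeta_t(a)^2\le C\log t$ for all $a\ne\star$.*

*(b) If $A_t=a\ne\star$, then $\zeta_t(a)\le(1+o(1))(\alpha_t+\eta_t)$.*

*(c) Some $s\in[(1-\epsilon)t,t]$ has $q_s\le C\log t/(\epsilon t)$.*

It follows that eventually $\hat\mu_t=\theta+o(1)$, $b_t=\star$ and $\sigma_t(\star)=(1+o(1))t^{-1/2}$. For $a\ne\star$, $\sigma_t(a)$ has order $(\log t)^{-1/2}$.

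We will also use a *last-play argument*. Let $s<t$ be the last play of an arm $a\ne\star$. Then
$$\zeta_t(a)^2=\zeta_s(a)^2+\Delta_a^2,\qquad s\ge N_t(a)\ge c\log t. \tag{5}$$
So statements that hold eventually may be applied at $s$. If $t$ is rich, then so is $s$.

**Lemma 4.** *Fix $\epsilon>0$, and for $a\ne\star$ put $x_a(y)=(\hat\mu_t(\star)-\hat\mu_t(a)+y)/v_t(a,\star)$. Eventually:*

*(a) Uniformly in $y\ge0$, $x_a(y)=(1+o(1))\zeta_t(a)(1+y/\Delta_a)$, and*
$$\max_{a\ne\star}\bar\Phi(x_a(y))\le\mathbb P_t(D>y)\le\sum_{a\ne\star}\bar\Phi(x_a(y)).$$

*(b) The following hold outside an event of $\mathbb P_t$-probability at most $t^{-4}$. If $\bar D>C\sqrt{\log t/t}$, then $A_t\ne\star$. In a rich round, $A_t\ne\star$ if $\bar D\ge(1+\epsilon)\zeta_t/\sqrt t$, and $A_t=\star$ if $\bar D\le(1-\epsilon)\zeta_t/\sqrt t$.*

*(c) If $t$ is rich, then $\max_a\zeta_t(a)=(1+o(1))\zeta_t$.*

Finally, the definition of $\kappa$ and the continuity of $h$ at $0$ give
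$$\kappa(m,t)=\begin{cases}\log(mt)/\log t+o(1)&\text{if $t$ is poor},\\ h(\lambda_t)+o(1)&\text{if $t$ is rich}.\end{cases} \tag{6}$$

### A.1 Proof of Proposition 1

If $\lambda_t\ge1$, then $\kappa=1/2$ and Lemma 3(a) applies. So let $\lambda_t<1$, and take $s$ from Lemma 3(c).

Fix an integer $j\le m$. Suppose $y$ is chosen so that, outside the exceptional event of Lemma 4(b), any $j$ samples with $D_i>y$ force $A_s\ne\star$. Put $p=\mathbb P_s(D>y)$. Take $j$ disjoint blocks of $\lfloor m/j\rfloor$ samples and require one such sample in each block. This gives
$$q_s\ge c_j\min\{1,mp\}^j-s^{-4}$$
for a constant $c_j>0$. Since $q_s\le t^{-1+o(1)}$, we conclude that
$$mp\le t^{-1/j+o(1)}. \tag{7}$$

*Poor $t$.* Take $j=1$ and $y=Cm\sqrt{\log s/s}=o(1)$. Lemma 4(a) and $\zeta_s\le\zeta_t$ give $p\ge\bar\Phi((1+o(1))\zeta_t)$. Then (7) yields $\zeta_t^2\ge(2-o(1))\log(mt)$.

*Rich $t$.* Here $m=t^{1/2+o(1)}$. Put $u=\zeta_t/\sqrt{\log t}$ and fix $j$. By Lemma 4(b) we may take
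$$y=(1+3\epsilon)\lambda_tu\Delta_{\max}/j,$$
because then $jy/m=(1+3\epsilon)\zeta_t/\sqrt t\ge(1+\epsilon)\zeta_s/\sqrt s$.

Apply Lemma 4(a) to an arm $a$ of gap $\Delta_{\max}$. By Lemma 4(c), $\zeta_s(a)\le\zeta_t(a)=(1+o(1))\zeta_t$. Hence
$$p\ge\bar\Phi\big((1+o(1))\zeta_t(1+y/\Delta_{\max})\big),$$
and (7) becomes
$$u+(1+3\epsilon)\lambda_tu^2/j\ge\sqrt{1+2/j}-o(1).$$
Since $u$ is bounded and $\epsilon$ is arbitrary, $u\ge w_j(\lambda_t)-o(1)$ for each fixed $j$. Large $j$ are covered by $w_j\le\sqrt{1+2/j}$ and $u\ge1-o(1)$. Thus $u^2\ge2h(\lambda_t)-o(1)$.

In both cases (6) completes the proof. $\square$

### A.2 Proof of Proposition 2

*Poor $t$.* The target is at most the largest coordinate among the samples. So in every round $s$,
$$\alpha_s\le\max_{i,a}\frac{\tilde\theta_i(a)-\hat\mu_s(a)}{\sigma_s(a)}.$$
The right side exceeds $\sqrt{2(1+\epsilon)\log(ms)}$ with probability at most $Ks^{-1-\epsilon}$, which is summable. Lemma 3(b) at the last play of $a$, together with (5), gives $\zeta_t(a)^2\le(2+2\epsilon+o(1))\log(mt)$.

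*Rich $t$.* We claim that eventually, in a rich round,
$$\zeta_t\ge(1+\epsilon)\sqrt{2h(\lambda_t)\log t}\quad\Longrightarrow\quad A_t=\star. \tag{8}$$
Granting this, let $s$ be the last play of $a$. By Lemma 4(c) and (8),
$$\zeta_s(a)^2\le(1+o(1))(1+\epsilon)^2\,2h(\lambda_s)\log s.$$
Since $\lambda_s\ge\lambda_t$, we have $h(\lambda_s)\le h(\lambda_t)$. Then (5) and (6) finish the proof.

To prove (8), assume its premise. Write $\lambda=\lambda_t$, $w=\sqrt{2h(\lambda)}$, $\beta=1+\epsilon/2$ and $X_i=D_i/\Delta_{\max}$. Lemma 4(a) gives
$$\mathbb P_t(X_i>y)\le K\exp\big(-\tfrac12\beta^2w^2(1+y)^2\log t\big),\qquad y\ge0. \tag{9}$$
By Lemma 4(b), it suffices to give a summable bound on the probability that $\bar D\ge w\sqrt{\log t/t}$. For $m=\infty$ this event is impossible for large $t$, since (9) gives $\bar D=O(t^{-\beta^2/2})$. For finite $m$ it is the event $\sum_iX_i\ge\lambda w$.

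Suppose first that $\lambda\ge1$, so that $w=1$. Take $\nu=\beta\log t$ and use $(1+y)^2\ge1+2y$ in (9). Then
$$\mathbb E_te^{\nu X_i}\le1+\frac{K}{\beta-1}t^{-\beta^2/2}.$$
Since $mt^{-\beta^2/2}=o(1)\lambda$, Chernoff's inequality bounds the probability by $\exp(-\lambda(\beta\log t-1))\le e\,t^{-\beta}$.

Suppose next that $\lambda<1$. Take $\nu=\frac12\beta w^2\log t$. Integrating (9) gives
$$\mathbb E_t\big[e^{\nu(1+X_i)^2}\mathbf 1\{X_i>0\}\big]\le\frac{K\beta}{\beta-1}e^{-(\beta-1)\nu}\le1$$
for large $t$. On our event, the set $S=\{i:X_i>0\}$ has some size $j\ge1$. By convexity and $w\ge w_j(\lambda)$,
$$\nu\sum_{i\in S}(1+X_i)^2\ge\frac{\beta j}2\Big(w+\frac{\lambda w^2}j\Big)^2\log t\ge\beta\Big(\frac j2+1\Big)\log t.$$
Apply Markov's inequality for each fixed set $S$, and sum over sets. Since $m\le\sqrt t$ for large $t$, the probability is at most
$$\sum_{j\ge1}m^jt^{-\beta(j/2+1)}\le t^{-\beta}\sum_{j\ge1}t^{-(\beta-1)j/2}\le t^{-\beta}.$$
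This proves (8). $\square$

### A.3 Final step of the proof of Theorem 1

We have $\zeta_T(a)^2=\Delta_a^2(1+N_T(a))$. The theorem therefore follows from Propositions 1 and 2 and the definition of "eventually". $\square$

### A.4 Proof of the upper bounds in Theorem 2

In this subsection $\theta$ is drawn from the prior, and constants depend only on $K$. Given $H_t$, it is a further independent posterior sample, and we include it in $\mathbb E_t$ and $\mathbb P_t$.

By (2) and Lemma 1(a) and (d),
$$\mathrm{BayesRegret}(T)=\sum_{t\le T}\mathbb E[\alpha_t\sigma_t(A_t)]\le6\sqrt{KT\log T}+2K.$$
It remains to prove the bound $Cm\log^2T$, for which we may assume $m\le T$.

**Step 1: a counting bound.** Let $\delta=\min_{a\ne a'}|\theta_a-\theta_{a'}|$, so that $\mathbb P(\delta\le x)\le K^2x$. For $B\ge1$ let $g_B(x)=x\mathbf 1\{\delta\le Bx\}$. Summing arm by arm gives
$$\sum_{t\le T}g_B(\sigma_t(A_t))\le2K\min\{\sqrt T,B/\delta\},$$
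and the right side has expectation at most $CB\log T$. The function $g_B$ is nondecreasing, and $A_t$ is independent of $\theta$ given $H_t$. Lemma 1(b) therefore gives
$$\mathbb E\sum_{t\le T}\big[g_B(\sigma_t(A_t))+g_B(\sigma_t(b_t))\big]\le CB\log T. \tag{10}$$

**Step 2: rounds in which the leader is not played.** We drop the subscript $t$ from $A,b,\alpha,\hat\mu,\sigma$, and put $L=4\sqrt{\log T}$. Let $\mathcal G$ be the event that $\theta$ and all $m$ samples lie within $L\sigma(a)$ of $\hat\mu(a)$ in every coordinate. Then $\mathbb P_t(\mathcal G^c)\le2KT^{-7}$.

Set $S=\max\{\sigma(A),\sigma(b)\}$ and $Q_t=\mathbb E_t[S\mathbf 1\{A\ne b\}]$. On $\mathcal G$ we have $|\alpha|\le L$, so (2) gives $0\le\hat\mu(b)-\hat\mu(A)\le LS$. If also $A\ne b$, then $\delta\le3LS$. By (10),
$$\mathbb E\sum_{t\le T}Q_t\le CL\log T. \tag{11}$$
The expected regret in round $t$ is $\mathbb E[G_t+\hat\mu(b)-\hat\mu(A)]$. Bounding the contribution of $\mathcal G^c$ by Cauchy–Schwarz, we obtain
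$$\mathrm{BayesRegret}(T)\le\sum_{t\le T}\mathbb EG_t+CL^2\log T. \tag{12}$$

**Step 3: two inequalities for the loss of the leader.** Let $F=\tilde f_t-\frac1m\sum_i\tilde\theta_i(b)\ge0$. Then $\mathbb E_tF=G_t$ and $\mathbb E_tF^2\le2K$, and $F\le2LS$ on $\mathcal G$. With $r=2mL\sigma(b)$, this gives
$$G_t\le2LQ_t+r/m+CT^{-3}. \tag{13}$$

For $a\ne b$ let $Y_a=\theta_a-\theta_b$. Suppose that $\mathcal G$ holds and some sample has $\tilde\theta_i(a)-\tilde\theta_i(b)>r$. Then $\tilde f_t>\hat\mu(b)+L\sigma(b)$, so $\Psi_t(b)>L\ge\alpha$ and $A\ne b$. Each difference $\tilde\theta_i(a)-\tilde\theta_i(b)$ has the conditional law of $Y_a$, and $F$ dominates the average of their positive parts. Hence
$$\mathbb E_t[Y_a\mathbf 1\{Y_a>r\}]\le\mathbb E_t[F\mathbf 1\{A\ne b\}]+\mathbb E_t[F\mathbf 1_{\mathcal G^c}]\le2LQ_t+CT^{-3}. \tag{14}$$

**Step 4: combining them.** We claim that
$$G_t\le C\Big(mLQ_t+\frac rm\,\mathbb P_t(\delta\le3r)+mT^{-3}\Big). \tag{15}$$
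Let $d_a=\hat\mu(b)-\hat\mu(a)$.

Suppose that $d_a\le3r$ for some $a\ne b$. Then $\frac12\le\mathbb P_t(|Y_a|\le3r)+\mathbb P_t(Y_a>r)$. Multiplying by $2r/m$ and using (13) and (14) gives (15).

Otherwise, let $\varphi$ be the conditional density of $Y_a$, which is Gaussian with mean $-d_a<-3r$. For $y\in(0,r]$ and $x=y+d_a$, we have $(x-2r)^2+(x+r)^2\le2x^2$. Therefore
$$\varphi(y)\le\sqrt{\varphi(y-2r)\varphi(y+r)}\le\frac{\varphi(y-2r)}m+m\,\varphi(y+r).$$
Integrating over $(0,r]$ and multiplying by $r$ gives
$$\mathbb E_t[Y_a\mathbf 1\{0<Y_a\le r\}]\le\frac rm\,\mathbb P_t(\delta\le2r)+m\,\mathbb E_t[Y_a\mathbf 1\{Y_a>r\}].$$
Now (14) and $G_t\le\sum_{a\ne b}\mathbb E_t(Y_a)_+$ give (15).

The middle term in (15) equals $2L\,\mathbb E_tg_{6mL}(\sigma(b))$. Summing (15) with (10) and (11) yields $\sum_t\mathbb EG_t\le CmL^2\log T$. By (12), the Bayes regret is at most $Cm\log^2T$.

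**Step 5: Thompson sampling.** Define $\mathcal G$ with the single sample of TS, and let $S'=\max\{\sigma(A),\sigma(\star)\}$. On $\mathcal G$ we have $\Delta_A\le4LS'$. Given $H_t$, the arms $A$ and $\star$ are independent and identically distributed, so
$$\mathbb E[S'\mathbf 1\{A\ne\star\}]\le2\,\mathbb E[\sigma(A)\mathbf 1\{A\ne\star,\ \sigma(A)=S'\}].$$
On the intersection of the last event with $\mathcal G$, we have $\delta\le4L\sigma(A)$. The first part of Step 1 holds for any policy, and it bounds the Bayes regret by $CL^2\log T$. $\square$

### A.5 Proof of the lower bound in Theorem 2

Fix $\theta$ with a unique best arm. We first show that there is a constant $\omega$ such that, for all large $T$,
$$\mathbb E_\theta G_T\ge c\sqrt{\log T/T}\qquad\text{whenever }m\ge\omega\sqrt{T/\log T}. \tag{16}$$

Put $t_0=\lceil\sqrt T\rceil$. For $a\ne\star$ let
$$z_t(a)=\frac{\theta_\star-\hat\mu_t(a)}{\sigma_t(a)},\qquad z_t=\min_{a\ne\star}z_t(a).$$
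These quantities do not change when $\star$ is played.

With probability tending to one, uniformly in $m$, the conclusions of Lemmas 2–4 and Theorem 1 hold at every $t\in[t_0,T]$. At such histories, for a constant $c_0>0$ and $\nu=c_0\log T$,
$$x_a(0)=z_t(a)+O(T^{-1/6}),\qquad \frac{x_a(0)}{v_t(a,\star)}\ge2\nu.$$
Define $\bar z$ by $8K\bar\Phi(\bar z)=\nu\sqrt{\log T/T}$, so that $\bar z^2\sim\log T$. Theorem 1 gives $z_{t_0}^2=(\frac12+o(1))\log T$. Hence $z_{t_0}<\bar z$.

**Step 1: exploration stops at the level $\bar z$.** If $z_t\ge\bar z$, Lemma 4(a) gives $\mathbb P_t(D>y)\le2K\bar\Phi(\bar z)e^{-2\nu y}$. Therefore
$$\mathbb E_te^{\nu D}\le1+\tfrac\nu4\sqrt{\log T/T}.$$
With $\omega=8/c_0$, Chernoff's inequality yields
$$\mathbb P_t\Big(\bar D\ge\tfrac12\sqrt{\log T/T}\Big)\le\exp\Big(-\tfrac{m\nu}4\sqrt{\log T/T}\Big)\le T^{-2}.$$
For $m=\infty$ the event is impossible, since $\nu\,\mathbb E_tD\le\mathbb E_te^{\nu D}-1$.

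Now apply Lemmas 3(a) and 4(b) and a union bound. With probability tending to one, $\star$ is played in every round $t\in[t_0,T]$ that has $z_t\ge\bar z$.

**Step 2: the overshoot is small with probability one half.** Let $\rho$ be the first $t>t_0$ with $z_{t-1}<\bar z\le z_t$. Condition on $H_t$ and $A_t=a$. The event $\{\rho=t+1\}$ is then either impossible or equal to $\{z_{t+1}(a)\ge\bar z\}$. In the second case, $a\ne\star$ and $z_t(a)<\bar z$.

In that case $z_{t+1}(a)$ is Gaussian with standard deviation $\sigma=\sigma_{t+1}(a)$ and mean at most $\bar z+\Delta_a\sigma$. A Gaussian conditioned to exceed a fixed level is stochastically increasing in its mean. So
$$\mathbb P_\theta\big(z_{t+1}(a)>\bar z+(\Delta_a+1)\sigma\ \big|\ H_t,A_t,\ \rho=t+1\big)\le\frac{\bar\Phi(1)}{\bar\Phi(-\Delta_a)}<\frac12.$$

Sum over $t$, and recall that $\sigma\le C/\sqrt{\log T}$ with probability tending to one. With probability at least $\frac12-o(1)$, either $\rho>T$ or $z_\rho\le\bar z+C/\sqrt{\log T}$. By Step 1, in both cases $z_T\le\bar z+C/\sqrt{\log T}$.

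For the arm $a$ attaining $z_T$, we then have
$$G_T\ge v_T(a,\star)\,\tau(x_a(0))\ge\frac c{\sqrt{\log T}}\cdot\frac{\bar\Phi(\bar z)}{\bar z}\ge c\sqrt{\frac{\log T}T}.$$
This proves (16).

**Step 3: averaging over the prior.** Let $\Theta_n$ be the set of $\theta$ for which $\mathbb E_\theta G_T\ge n^{-1}\sqrt{\log T/T}$ whenever $T\ge n$ and $m\ge n\sqrt{T/\log T}$. These sets are measurable, and by (16) they increase to a set of full prior measure. Choose $n\ge3$ such that $\Theta_n$ has measure at least $1/2$; this choice depends only on $K$. By Lemma 1(d),
$$\mathrm{BayesRegret}(T)\ge\frac{\sqrt{T\log T}}{2n}\qquad\text{if }T\ge n\text{ and }m\ge n\sqrt{T/\log T}.$$

If $T\ge n$ and $m\ge n^2$, apply this at the horizon $\min\{T,\lfloor m^2\log m/n^2\rfloor\}$, which satisfies both conditions. Since Bayes regret is nondecreasing in the horizon, the stated bound follows. In the remaining cases the stated minimum is bounded by a constant, and $\mathrm{BayesRegret}(T)\ge G_1>0$. $\square$

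### A.6 Proof of Theorem 3

Fix $\epsilon\in(0,(1-\beta)/3)$. By Lemma 1(d), Markov's inequality and the Borel–Cantelli lemma, almost surely $G_T\le T^{\beta-1+\epsilon}$ for all large $T$ that are powers of two. For such $T$ and each $a\ne b_T$, Lemma 2 with $a'=b_T$ shows that
$$v_T(a,b_T)\le T^{-\epsilon}\qquad\text{or}\qquad\zeta_T(a)^2\ge2(1-\beta-3\epsilon)\log T.$$

Suppose $b_T\ne\star$, and take $a=\star$. The second alternative fails because $\zeta_T(\star)=0$. The first makes both posterior means accurate to $\eta_TT^{-\epsilon}$, which contradicts $\hat\mu_T(b_T)\ge\hat\mu_T(\star)$ for large $T$.

Thus $b_T=\star$. For $a\ne\star$, either alternative now gives $\Delta_a^2N_T(a)\ge2(1-\beta-4\epsilon)\log T$. Monotonicity of $N_T(a)$ extends this asymptotically from powers of two to all $T$. Finally, let $\epsilon\downarrow0$. $\square$

### A.7 Deferred Proofs of Lemmas

**Proof of Lemma 1.** (a) Let $a_0$ maximize $\hat\mu_t+L_t\sigma_t$. Let $\bar e$ be the average over $i$ of
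$$\sum_a\big(\tilde\theta_i(a)-\hat\mu_t(a)-L_t\sigma_t(a)\big)_+.$$
Then $\tilde f_t\le\hat\mu_t(a_0)+L_t\sigma_t(a_0)+\bar e$, so $\alpha_t\le\Psi_t(a_0)\le L_t+\sqrt t\,\bar e$. Also $\mathbb E_t\bar e\le K\tau(L_t)\le Kt^{-9/2}$.

(b) The target exceeds $\hat\mu_t(b_t)$ with probability at least $1/2$. For finite $m$, this is because it dominates the average of the $\tilde\theta_i(b_t)$. For $m=\infty$ it holds surely. On this event $\alpha_t>0$, and (2) forces $\sigma_t(A_t)\ge\sigma_t(b_t)$.

(c) By (2), $\alpha_t\sigma_t(A_t)\ge\tilde f_t-\hat\mu_t(b_t)$. Take expectations.

(d) The first bound follows from $\sum_{k\le n}k^{-1/2}\le2\sqrt n$ and Cauchy–Schwarz. For the second, the expected regret in round $t$ is at least $\mathbb EG_t$. This quantity is nonincreasing in $t$, because $\max_a\hat\mu_t(a)$ is a submartingale under the prior. $\square$

**Proof of Lemma 2.** Draw a noise sequence for each arm in advance, and let $S_a(n)$ be its partial sums. Then
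$$\frac{|\hat\mu_t(a)-\theta_a|}{\sigma_t(a)}\le|\theta_a|+\max_{n<t}\frac{|S_a(n)|}{\sqrt{1+n}}.$$
The right side does not involve the policy. By the law of the iterated logarithm, it is almost surely $o(\eta_t)$.

For the second claim, write $v=v_t(a,a')$. The expectation equals $v\,\tau((\hat\mu_t(a')-\hat\mu_t(a))/v)$. The argument of $\tau$ is at most $\Delta_a/v+2\eta_t\le\zeta_t(a)+2\eta_t$, and $\tau$ is decreasing. $\square$

**Proof of Lemma 3.** We first show that eventually
$$\sigma_t(\star)\le t^{0.01}\,\mathbb E_t\sigma_t(A_t). \tag{17}$$
If $b_t=\star$, this follows from Lemma 1(b). Otherwise, Lemma 2 with $a=\star$ and $a'=b_t$, and Lemma 1(a) and (c), give
$$\sigma_t(\star)\tau(2\eta_t)\le G_t\le L_t\,\mathbb E_t\sigma_t(A_t)+Kt^{-4}.$$
Then (17) follows from $\tau(2\eta_t)=t^{-o(1)}$ and $\sigma_t(A_t)\ge t^{-1/2}$.

By Lemma 1(d) and Markov's inequality along powers of two, eventually $\sum_{s\le t}\mathbb E_s\sigma_s(A_s)\le2t^{0.51}$. Sum (17) over $[t/2,t]$, and use that $\sigma_s(\star)$ is nonincreasing. This gives $\sigma_t(\star)\le4t^{-0.48}$.

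*Part (b).* By (4) and Lemma 2, we now have $\tilde f_t\ge\theta_\star-o(1)$. If $A_t=a\ne\star$, then (2) gives $\tilde f_t\le\theta_a+(\alpha_t+\eta_t)\sigma_t(a)$. Comparing the two bounds proves (b).

*The upper bound in (a).* By Lemma 1(a), eventually $\alpha_t\le L_t+1$. So by (b), every sufficiently late play of an arm $a\ne\star$ occurs when $N_t(a)\le C\log t$. Hence eventually $N_t(a)\le C\log t$ for all $a\ne\star$, and $\sigma_t(\star)=(1+o(1))t^{-1/2}$.

*Part (c).* Let $n_t=\sum_{s\le t}\mathbf 1\{A_s\ne\star\}$. The process $\exp(\frac12\sum_{s\le t}q_s-n_t)$ is a supermartingale that starts at one. It exceeds $t^2$ with probability at most $t^{-2}$. So eventually
$$\sum_{s\le t}q_s\le2n_t+4\log t\le C\log t,$$
and (c) follows by averaging over $[(1-\epsilon)t,t]$.

*The lower bound in (a).* Take $s$ from (c) with $\epsilon=1/2$. By (2) and Lemma 2,
$$\tilde f_s-\hat\mu_s(\star)\le L_s\sigma_s(\star)+(L_s+2\eta_s)\mathbf 1\{A_s\ne\star\}+(\alpha_s-L_s)_+.$$
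Taking expectations and using (4) gives $\mathbb E_sD\le t^{-1/2+o(1)}$. On the other hand, for each $a\ne\star$, Lemma 2 gives
$$\mathbb E_sD\ge\sigma_s(a)\tau(\zeta_s(a)+2\eta_s),$$
where $\sigma_s(a)\ge c/\sqrt{\log t}$. Therefore $\zeta_t(a)^2\ge\zeta_s(a)^2\ge(1-o(1))\log t$. $\square$

**Proof of Lemma 4.** (a) The event $\{D>y\}$ is the union over $a\ne\star$ of the events $\{\tilde\theta_1(a)-\tilde\theta_1(\star)>y\}$, which have probabilities $\bar\Phi(x_a(y))$. The expansion of $x_a(y)$ follows from $\hat\mu_t=\theta+o(1)$ and $v_t(a,\star)=(1+o(1))\sigma_t(a)$.

(b) Rearranging $\Psi_t(\star)<\Psi_t(a)$ shows that $\star$ is played when $\xi_t+\bar D$ is below
$$\min_{a\ne\star}\frac{(\hat\mu_t(\star)-\hat\mu_t(a))\,\sigma_t(\star)}{\sigma_t(a)-\sigma_t(\star)}=(1+o(1))\frac{\zeta_t}{\sqrt t},$$
and is not played when $\xi_t+\bar D$ is above it. Outside an event of probability at most $t^{-4}$, we have $|\xi_t|\le L_t\sigma_t(\star)/\sqrt m$. This bound is always $O(\sqrt{\log t/t})$, and in a rich round it is $o(1)\,\zeta_t/\sqrt t$.

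(c) By part (a) and Lemma 3(a), $\mathbb E_te^D=1+o(1)$. For each $\epsilon>0$, it follows that eventually $\mathbb P_t(\bar D>\epsilon)\le e^{-m\epsilon/2}$. This bound is summable over rich rounds, uniformly in $m$.

So in rich rounds $\tilde f_t=\theta_\star+o(1)$, and $\Psi_t(a)=(1+o(1))\zeta_t(a)$ for all $a\ne\star$. A suboptimal arm played in a rich round $s$ therefore has $\zeta_s(a)\le(1+o(1))\zeta_s$. Apply this at the last play of each arm, and use (5) and $\zeta_s\le\zeta_t$. $\square$
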